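# Multipliers That Reveal Only Their Limit: Optimal Rates in Cloud-based Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this work, we ask how fast the public multipliers of a cloud-based optimization can converge if their path is to disclose almost nothing about the objective functions beyond its limit. We consider convex objectives, $M$ affine coupling constraints, a fixed Tikhonov regularization, and agents that best-respond to each multiplier. Any two sets of objectives with the same optimal multiplier must induce laws of the multiplier sequence that agree within a factor $e^\varepsilon$. For $M=1$, bisection achieves $\varepsilon=0$ and converges geometrically. For fixed $M\ge2$, bounded conditioning and $0<\varepsilon\le1$, we prove that the worst-case number of rounds needed to reach a small relative error $\eta$ with probability $1/2$ is $\Theta\big((\ln(1/\eta)/\varepsilon)^M\big)$. The upper bound comes from a mechanism that cancels the privacy losses of earlier rounds by adjusting a probability of halting. The lower bound uses smooth nonlinear objectives and holds for every cloud, whatever its noise, memory or computing power.**

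## I. Introduction

Agents that share resources can be coordinated by a trusted cloud, which collects their states and broadcasts a vector of multipliers. The multipliers are public, and they carry information about the agents' objective functions. Differential privacy limits this information [1], [2], [3], at the price of missing the exact optimum [4].

Wang, Hale, Egerstedt and Dullerud [1] pointed to a difficulty of long horizons: the same objectives are used in every round, so observations accumulate. For one linear constraint, they proposed to drive all of the noise by a single random draw, so that further rounds would tell an observer nothing new. This suggests a question that is independent of how the final answer is perturbed. *Can the sequence of multipliers reveal essentially nothing but its limit, and if so, how fast can it converge?* The question also matters when the limit must be exact and public, as for a clearing price.

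Related guarantees have appeared in several settings. Gupta et al. [5] name the disclosure of nothing but the optimum as the ideal in distributed optimization, and call it difficult. They protect polynomial coefficients of the objectives with masks that preserve their sum. Our privacy notion is a version of the output-constrained differential privacy that He et al. [6] introduced for record linkage. Aggarwal, Mishra and Pinkas [7] compute a median securely by a search whose transcript can be simulated from its output, and [8] extends this to some combinatorial problems. Learner-private optimization [9] has the opposite aim of hiding the optimizer from an observer of the queries. We know of no earlier upper or lower bound for our question with two or more constraints.

We find that the single constraint of [1] is exceptional. With one constraint, the idea of [7] gives perfect privacy and geometric convergence. With $M\ge2$ constraints, $0<\varepsilon\le1$ and $\eta\le10^{-3}$, the worst-case number $T^*$ of rounds needed for relative error $\eta$ with probability $1/2$ satisfies

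$$
\left(\frac{c\,\ln(1/\eta)}{\varepsilon}\right)^{M}\le T^*\le\left(\frac{CM^3\kappa^2\ln(1/\eta)}{\varepsilon}\right)^{M}. \tag{1}
$$

Here $c,C$ are absolute constants and $\kappa\ge3$ bounds a condition number. For fixed $M$ and $\kappa$, the best error after many rounds is thus $\exp(-\Theta(\varepsilon T^{1/M}))$. Perfect privacy is impossible, and no finite $\varepsilon$ allows geometric convergence.

Our model differs from that of [1] in that the regularization is fixed and agents best-respond instead of taking one gradient step. The lower bound concerns general smooth convex objectives, and we do not claim it for linear ones.

Our mechanism descends a randomly shifted dyadic grid and corrects its earlier sampling errors as better estimates arrive. Sampling exactly from improving approximations is an idea from the simulation literature [10]. The lower bound starts from the resisting oracles of [11]. Its main step shows that leaks at different scales add up, even though the cloud may try to cancel them.

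Section II sets up the optimization problem. Section III defines privacy and treats one constraint. Section IV constructs the mechanism for several constraints, Section V proves the lower bound, and Section VI concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B(y,h)$ for an open Euclidean ball, and $\Pi_X$ for projection onto $X$. The letters $c,C$ denote positive absolute constants that may change between lines, and $O(\cdot)$ hides only such constants. The logistic function is $S(t)=1/(1+e^{-t})$. Since $(\ln S)'(t)=S(-t)$, the function $\ln S$ is 1-Lipschitz.

### B. Distributed Optimization

Agent $i\in\{1,\dots,N\}$ has a state $x_i$ in a nonempty compact convex set $\mathcal X_i$, and a continuous convex objective $f_i$. The private data is $D=(f_1,\dots,f_N)$, and everything else is public. The agents are coupled by $M$ constraints

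$$g(x)=Bx-b\le0,\qquad x\in\mathcal X=\textstyle\prod_i\mathcal X_i .$$

For a fixed $\alpha>0$ and multipliers in $\mathcal M=\mathbb R^M_{\ge0}$, the regularized Lagrangian is

$$L(x,\mu)=\sum_i f_i(x_i)+\mu^{\mathrm T}g(x)+\frac\alpha2\|x\|^2-\frac\alpha2\|\mu\|^2 .$$

Its unique saddle point $(x^*,\mu^*)$ is the fixed point of the iteration in [1] when the regularization is held at $\alpha$. We call $\mu^*$ the *limit*.

*Cloud-based architecture:* In round $t$, the cloud broadcasts $\mu(t)\in\mathcal M$. The agents return $x(\mu(t))$, where $x(\mu)=\arg\min_{x\in\mathcal X}L(x,\mu)$. Each agent computes its own component. A *mechanism* chooses $\mu(t)$ as a Borel function of a secret random seed and the earlier responses.

Put $G(\mu)=g(x(\mu))/\alpha$, so that $\mu^*=\Pi_{\mathcal M}G(\mu^*)$. The public constants

$$R=\max_{x\in\mathcal X}\|g(x)\|/\alpha,\qquad \kappa=2+\|B\|^2/\alpha^2$$

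bound the size of $\mu^*$ and the conditioning. We assume $R>0$. After broadcasting $\mu$, the cloud knows the *residual* $\rho(\mu)=\|\mu-\Pi_{\mathcal M}G(\mu)\|$, which obeys a standard error bound [12].

*Lemma 1:* For every $\mu\in\mathcal M$, we have $\kappa^{-1}\|\mu-\mu^*\|\le\rho(\mu)\le\kappa\|\mu-\mu^*\|$.

*Proof:* Adding the optimality conditions for two multipliers gives

$$\alpha\|x(\mu)-x(\mu')\|^2\le-\langle\mu-\mu',B(x(\mu)-x(\mu'))\rangle .$$

Hence $-G$ is monotone and $(\kappa-2)$-Lipschitz, which yields the upper bound. Let $e=\|\mu-\mu^*\|$ and $q=\Pi_{\mathcal M}G(\mu)$. Firm nonexpansiveness of the projection and monotonicity give

$$e^2-2e\rho(\mu)\le\|q-\mu^*\|^2\le\langle G(\mu)-G(\mu^*),q-\mu\rangle\le(\kappa-2)e\rho(\mu).$$

This yields the lower bound. ∎

## III. Differential Privacy

### A. Privacy Modulo the Limit

The observable is the whole sequence of multipliers, finite or infinite. Let $P_D$ be its law under data $D$.

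*Definition 1:* A mechanism is *$\varepsilon$-private modulo the limit* if $P_D(\mathcal O)\le e^\varepsilon P_{D'}(\mathcal O)$ for all events $\mathcal O$ and all data $D,D'$ with the same limit.

The data $D$ and $D'$ may differ in any number of agents.

*Remark 2:* Definition 1 separates the privacy of the path from that of the answer. Suppose the objectives are first perturbed at random, remaining convex, in a way that makes $\mu^*$ $\varepsilon_1$-differentially private. Conditionally on $\mu^*$, the law of the path is a mixture of laws that are pairwise within a factor $e^\varepsilon$. The whole sequence is therefore $(\varepsilon_1+\varepsilon)$-differentially private in the usual sense.

### B. Performance

*Definition 2:* A $T$-round mechanism is *$(\eta,\beta)$-accurate* if, for every $D$, we have $\|\mu(T)-\mu^*\|\le\eta R$ with probability at least $1-\beta$.

### C. One Constraint

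*Mechanism 1:* For $M=1$, start from the interval $[0,R]$. Broadcast its midpoint $\mu$. Keep the lower half if $\mu>G(\mu)$ and the upper half otherwise, and repeat.

*Theorem 3:* Mechanism 1 is $0$-private modulo the limit, and $|\mu(t)-\mu^*|\le2^{-t}R$.

*Proof:* The function $\mu-G(\mu)$ is strictly increasing. For $\mu>0$, it is positive exactly when $\mu>\mu^*$. So the interval always contains $\mu^*$, and the sequence depends only on $\mu^*$. ∎

## IV. A Private Mechanism for Several Constraints

Let $M\ge2$. We measure multipliers in units of $R$, so that $\mu^*\in[0,1]^M$.

Finitely many responses need not determine on which side of a hyperplane $\mu^*$ lies. The cloud must therefore act on estimates, whose errors depend on the objectives. If each of the $J\approx\ln(1/\eta)$ scales received a budget $\varepsilon/J$, a grid of estimates would cost about $(J/\varepsilon)^M$ rounds at every scale. We save a factor $J$ by allowing an error of order $\varepsilon$ at each scale and removing it later.

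### A. Target Weights

The cloud draws $\xi$ uniformly from $[0,1]^M$ and subdivides the root cube $Q_0=[0,2]^M-\xi$ dyadically. A cube of level $j$ has side $r_j=2^{1-j}$ and $2^M$ children. Fix numbers $1\le m_1\le m_2\le\cdots$, and put $w_j=r_j/m_j$ and $\lambda=3/4$.

For a cube $Q$ of level $j$ with center $o_Q$, define the signed depth and the enlarged cube by

$$d_Q(y)=\frac{r_j}2-\|y-o_Q\|_\infty,\qquad Q^+=\{y:d_Q(y)\ge-2r_j\}.$$

If $Q'\subseteq Q$, then $d_{Q'}\le d_Q$ and $Q'^+\subseteq Q^+$. For $j\ge1$, define the score

$$\psi_Q(y)=2M\operatorname{arsinh}\frac{\max\{d_Q(y),-r_j\}}{w_j}-M-3 .$$

Let $Q_0\supset Q_1\supset\dots\supset Q_j=Q$ be the chain of cubes leading to $Q$. Its weights are

$$q_Q(y)=\prod_{i=1}^{j}S\big(\psi_{Q_i}(y)+\lambda^{j-i}\big),\qquad p_Q(y)=q_Q(y)-\sum_{Q'\text{ child of }Q}q_{Q'}(y). \tag{2}$$

Ideally, the cloud would reach $Q$ with probability $q_Q(\mu^*)$ and halt there with probability $p_Q(\mu^*)$. The terms $\lambda^{j-i}$ make every factor shrink slightly at each later level. This frees a little halting probability, which will absorb the corrections.

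### B. Probing the Agents

Let $0<\delta\le1$. The cloud needs fine resolution only near the faces of its cubes.

*Lemma 4:* For each cube $Q$ of level $j$, there is a set $\mathcal N_Q\subset Q^+$ with

$$|\mathcal N_Q|\le(CM^{3/2}\kappa^2/\delta)^M\,m_{j+1}^{M-1} \tag{3}$$

and the following property. If $Q'$ has level $i\ge1$ and is $Q$, an ancestor of $Q$ or a child of $Q$, then for all $y\in Q^+$,

$$\operatorname{dist}(y,\mathcal N_Q)\le\frac{\delta\lambda^{j+1-i}}{8M\kappa^2}\big(w_i+|d_{Q'}(y)|\big). \tag{4}$$

*Proof:* The number $|d_{Q'}(y)|$ is the distance from $y$ to a hyperplane containing a face of $Q'$. At each level $i$, at most $3M$ such hyperplanes occur. Fix one of them, $H$, and put $k=j+1-i$ and $\omega=\delta\lambda^k/(8M\kappa^2)$.

For each integer $l\ge0$, let $a=\omega2^lw_i/\sqrt M$. Divide $\{y\in Q^+:\operatorname{dist}(y,H)\le2^{l+1}w_i\}$ into boxes of side at most $a$ and take their centers. These points give (4) wherever $2^lw_i\le w_i+\operatorname{dist}(y,H)<2^{l+1}w_i$.

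If $a\ge5r_j$, the single point $o_Q$ serves instead. Otherwise, at most $(8\sqrt M/\omega)(10r_j/a)^{M-1}$ points are used. Since $r_j/w_i\le2^{1-k}m_{j+1}$, the sum over $l$ is at most

$$(CM^{3/2}\kappa^2/\delta)^M\,m_{j+1}^{M-1}\big(\lambda^{-M}2^{1-M}\big)^k .$$

For $M\ge2$, we have $\lambda^{-M}2^{1-M}\le8/9$. Summing over $k$ and $H$ gives (3). ∎

*Mechanism 2:* Start at $Q_0$ with $\hat q_{Q_0}=1$. At a cube $Q$, do the following.

1. Broadcast the points of $\Pi_{\mathcal M}(\mathcal N_Q)$ in a fixed order.
2. Let $\hat\mu$ be the first point of smallest residual among all points broadcast so far. Set $\hat q_{Q'}=q_{Q'}(\hat\mu)$ for each child $Q'$.
3. Move to $Q'$ with probability $\hat q_{Q'}/\hat q_Q$. With the remaining probability, halt.

Given $D$ and $\xi$, the number $\hat q_Q$ is determined for every cube $Q$. The transition probabilities telescope, so the cloud reaches $Q$ with probability $\hat q_Q$. It halts there with probability $\hat p_Q=\hat q_Q-\sum_{Q'}\hat q_{Q'}$. Lemma 6 below shows that $\hat p_Q>0$ for small $\delta$, so that step 3 is well defined.

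### C. Cancellation of Errors

*Lemma 5:* Let $Q$ have level $j\ge1$, and let $\hat\mu$ be the estimate that defines $\hat q_Q$. Put $e_i=|\psi_{Q_i}(\hat\mu)-\psi_{Q_i}(\mu^*)|$. Then $\sum_{i\le j}e_i\le4\delta$. If $\mu^*\in Q_{j-1}^+$, then also $e_i\le\delta\lambda^{j-i}$ for every $i\le j$.

*Proof:* Let $l\le j-1$ be the last level with $\mu^*\in Q_l^+$. It exists because $\mu^*\in Q_0$. Projecting onto $\mathcal M$ does not increase distances to $\mu^*$, so Lemma 1 and (4) give

$$\|\hat\mu-\mu^*\|\le\frac{\delta\lambda^{l+1-i}}{8M}\big(w_i+|d_{Q_i}(\mu^*)|\big),\qquad 1\le i\le l+1. \tag{5}$$

As a function of the depth $d$, the score has slope at most $2\sqrt2M/(w_i+|d|)$. Between the depths of $\mu^*$ and $\hat\mu$, the denominator is at least $7/8$ of its value at $\mu^*$. Hence $e_i\le\delta\lambda^{l+1-i}$ for $i\le l+1$.

Now suppose $l+2\le i\le j$. Then $d_{Q_{l+1}}(\mu^*)<-2r_{l+1}$. Also $|d_{Q_{l+1}}(\mu^*)|\le5r_{l+1}$, so (5) gives $\|\hat\mu-\mu^*\|\le r_{l+1}$. Both points therefore have depth below $-r_i$ in $Q_i$, and $e_i=0$. ∎

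*Lemma 6:* If $\delta$ is at most a small absolute constant, then for every cube $Q$, we have $p_Q(\mu^*)>0$ and

$$\hat q_Q=e^{O(\delta)}q_Q(\mu^*),\qquad \hat p_Q=e^{O(\delta)}p_Q(\mu^*).$$

If $\mu^*\notin Q^+$, then $\hat p_Q\ge\hat q_Q/2$.

*Proof:* The first estimate follows from Lemma 5, because $\ln S$ is 1-Lipschitz.

Let $Q$ have level $j$, and write $t_i=\psi_{Q_i}(\mu^*)$. By (2),

$$p_Q(\mu^*)=q_Q(\mu^*)\big[(1-A)+A(1-V)\big], \tag{6}$$

where

$$A=\prod_{i=1}^j\frac{S(t_i+\lambda^{j+1-i})}{S(t_i+\lambda^{j-i})}\le1,\qquad V=\sum_{Q'\text{ child of }Q}S\big(\psi_{Q'}(\mu^*)+1\big).$$

The same identity holds for $\hat p_Q$, with quantities $\hat A$ and $\hat V$. The denominators of $\hat A$ use the old estimate, while its numerators and $\hat V$ use the new one.

*Case $\mu^*\notin Q^+$.* All children have negative depth, so $V\le2^Me^{-M-2}\le1/4$. Their total weight is thus at most $q_Q(\mu^*)/4$. The first estimate, applied to $Q$ and its children, gives all the remaining claims.

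*Case $\mu^*\in Q^+$.* We have

$$-\ln A=\sum_{i=1}^j\int_{t_i+\lambda^{j+1-i}}^{t_i+\lambda^{j-i}}S(-u)\,du\le1 .$$

The $i$th interval has length $\lambda^{j-i}/4$. By Lemma 5, passing to $\hat A$ moves each of its endpoints by at most $\delta\lambda^{j-i}$. The integrand varies by a bounded factor over these ranges, so $-\ln\hat A=e^{O(\delta)}(-\ln A)$. It follows that $\hat A=e^{O(\delta)}A$ and $1-\hat A=e^{O(\delta)}(1-A)$.

Next, let $Q^*$ be a child in which $\mu^*$ has the largest depth $d^*$, and put

$$v=2M\operatorname{arsinh}\big(\max\{d^*,0\}/w_{j+1}\big).$$

Write $1-V=X-Y$, where $X=S(-\psi_{Q^*}(\mu^*)-1)$ and $Y$ is the sum over the other children. In each of those, $\mu^*$ has depth at most $-\max\{d^*,0\}$. Hence

$$X\ge S(-v)\ge\tfrac12e^{-v},\qquad Y\le2^Me^{-M-2-v}\le\tfrac12X .$$

By Lemma 5, passing to $\hat V$ changes $X$ and $Y$ by factors $e^{O(\delta)}$. Thus $1-\hat V=e^{O(\delta)}(1-V)>0$. Substituting into (6) completes the proof. ∎

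The error in Lemma 6 does not depend on the level of $Q$. This is what avoids composition over the scales.

### D. Privacy and Convergence

*Theorem 7:* Let $M\ge2$, $0<\varepsilon\le1$ and $0<\eta,\beta\le1/2$. Every system of Section II has an $(\eta,\beta)$-accurate mechanism that is $\varepsilon$-private modulo the limit and uses

$$T\le\beta^{1-M}\big(CM^3\kappa^2\ln(1/\eta)/\varepsilon\big)^M$$

rounds.

*Proof:* Run Mechanism 2 with $\delta=c\varepsilon$ until it halts or reaches level $J=\lceil\log_2(\sqrt M/\eta)\rceil$. Then repeat $\Pi_{\mathcal M}(o_Q)$ for the last cube $Q$ until round $T$.

The broadcast sequence is a function of $\xi$ and the last cube. Given $\xi$, that cube has probability $\hat p_Q$, or $\hat q_Q$ at level $J$. By Lemma 6, these probabilities agree within $e^{O(\delta)}\le e^\varepsilon$ for data with the same limit. This proves privacy.

For accuracy, let $Q_i$ be the cube of level $i$ that contains $\mu^*$, and put $d_i=d_{Q_i}(\mu^*)$. By Lemma 5 and the inequality $e^{\operatorname{arsinh}t}\ge2t$,

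$$1-\hat q_{Q_J}\le\sum_{i=1}^JS\big(1-\psi_{Q_i}(\mu^*)\big)\le\sum_{i=1}^J\min\{1,(3w_i/d_i)^2\}.$$

Because of the shift $\xi$, the point $\mu^*$ is uniformly placed in $Q_i$. So $d_i/r_i$ has density at most $2M$, and

$$\mathbb P[\text{the cloud does not reach }Q_J]\le\sum_{i=1}^J\frac{12M}{m_i}. \tag{7}$$

Take $m_i=12MJ/\beta$. The center of $Q_J$ is within $\eta$ of $\mu^*$, which proves accuracy. The bound on $T$ follows from (3) and $J\le C\sqrt M\ln(1/\eta)$. ∎

Restarting after each halt gives exact convergence over an infinite horizon.

*Theorem 8:* For $M\ge2$ and $0<\varepsilon\le1$, there is an infinite-horizon mechanism that is $\varepsilon$-private modulo the limit and has the following property. Almost surely, there is a random $\zeta>0$ such that, for all large $t$,

$$\|\mu(t)-\mu^*\|\le R\exp\big(-\zeta\,t^{1/M}/\ln^2t\big).$$

*Proof:* Take $m_j=CMj\ln^2(j+1)$, so that the sum in (7) is at most $1/2$ for every $J$. Run Mechanism 2 without a level limit. Whenever it halts, start an independent run, using $\delta=c\varepsilon2^{-k}$ in run $k$.

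By Lemma 6, every finite initial part of run $k$ is $\varepsilon2^{-k}$-private modulo the limit, and hence so is the whole run. These parameters sum to $\varepsilon$.

Each run halts with probability at most $1/2$, so almost surely some run never halts. In that run, $\mu^*\in Q_j^+$ for all $j$ almost surely, since otherwise every later level would halt with probability at least $1/2$. Its broadcasts at level $j$ are therefore within $5\sqrt Mr_j$ of $\mu^*$. By (3), level $j$ ends within a random multiple of $(j\ln^2j)^M$ rounds, for $j\ge2$. ∎

## V. Trade-off between Privacy and Performance

We now show that Theorem 7 is optimal in $\eta$ and $\varepsilon$. Let $M\ge2$, and consider one agent with $\alpha=1$, $g(x)=x$, and $\mathcal X$ the closed ball of radius $2$ about the origin. Then $R=2$ and $\kappa=3$. Fix a $T$-round mechanism that is $\varepsilon$-private modulo the limit, with $0<\varepsilon\le1$.

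Let $\mathcal H_t$ be the $\sigma$-field generated by $\mu(1),\dots,\mu(t)$, and put $\mathcal H_\infty=\mathcal H_T$. We will use the following standard fact about stopping times: if $A\in\mathcal H_\theta$ and $\theta\le\sigma$ on $A$, then $A\in\mathcal H_\sigma$.

### A. Hidden Perturbations of the Objective Function

Let $\mathcal Z=[0,M^{-1/2}]^M$, a cube of diameter 1. For $y\in\mathcal Z$, put

$$f_y(x)=\tfrac12\|x\|^2-3y^{\mathrm T}x,\qquad P_y=P_{f_y}.$$

For $0<h\le1$, let $\mathcal D(y,h)$ be the set of convex $\mathcal C^2$ objectives that differ from $f_y$ by a constant on $\mathbb B(y,h)$. For such an objective, a point $x\in\mathbb B(y,h)$ is the response to $\mu$ exactly when

$$\mu-y=-2(x-y). \tag{8}$$

In particular, every objective in $\mathcal D(y,h)$ has limit $y$.

Let $\sigma(y,h)$ be the first $t$ with $\mu(t)\in\mathbb B(y,h)$, or $\infty$ if there is none. Up to that time, the limit can be moved without the cloud noticing.

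*Lemma 9:* There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $y,y'\in\mathcal Z$ satisfy $\|y-y'\|\le c_0h$. Then for each $f\in\mathcal D(y,h)$, there is $f'\in\mathcal D(y',h/8)$ such that $P_f=P_{f'}$ on $\mathcal H_{\sigma(y,h)}$.

*Proof:* Let $\chi$ be a smooth radial function that equals 1 on $\mathbb B(0,1/4)$ and vanishes outside $\mathbb B(0,1/3)$. Its gradient and Hessian can be bounded in norm independently of $M$. Put

$$f'(x)=f(x)-3\chi\Big(\frac{x-y}h\Big)\langle y'-y,x-y\rangle .$$

The added term has Hessian of norm at most $Cc_0\le1$, and it is supported where $\nabla^2f=I$. So $f'$ is convex. It differs from $f_{y'}$ by a constant on $\mathbb B(y,h/4)\supseteq\mathbb B(y',h/8)$.

If $\|\mu-y\|\ge h$, then by (8) the response under $f$ lies outside $\mathbb B(y,h/2)$. The two objectives agree near that response, so by convexity it is also the response under $f'$. With a common seed, the two runs thus broadcast the same multipliers up to and including round $\sigma(y,h)$. ∎

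Taking $f=f_y$ and applying privacy to $f'$ and $f_{y'}$ gives

$$P_y\le e^\varepsilon P_{y'}\quad\text{on }\mathcal H_{\sigma(y,h)},\qquad\text{if }\|y-y'\|\le c_0h. \tag{9}$$

This inequality spends the whole budget at one scale. To make the scales share it, fix $K=1000$ and an integer $m\ge2/c_0$, and put $h_j=K^{-j}/(c_0m)$ for $j\ge0$.

*Definition 3:* The *envelope* $W_y^j$ is the least measure on $\mathcal H_{\sigma(y,h_j)}$ that dominates $P_f$ for all $f\in\mathcal D(y,h_j)$.

By privacy, the envelope exists and has a density between $1$ and $e^\varepsilon$ with respect to $P_y$. We extend it to $\mathcal H_T$ using the same density, so that

$$P_y\le W_y^j\le e^\varepsilon P_y. \tag{10}$$

Suppose $\|y-y'\|\le c_0h_j$. Then $\sigma(y',h_{j+1})\ge\sigma(y,h_j)$ and $\mathcal D(y',h_j/8)\subseteq\mathcal D(y',h_{j+1})$. Lemma 9 therefore gives

$$W_y^j\le W_{y'}^{j+1}\quad\text{on }\mathcal H_{\sigma(y,h_j)}. \tag{11}$$

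In particular, $W_y^{j+1}-W_y^j$ is a nonnegative measure on $\mathcal H_{\sigma(y,h_j)}$. Let $\Delta_j(y)$ be its total mass. These masses telescope, and (10) gives

$$\sum_{j\ge0}\Delta_j(y)\le e^\varepsilon-1\le2\varepsilon . \tag{12}$$

The mass of $W_y^j$ is a supremum of Borel functions, taken over objectives in $\mathcal D(y,h_j)$ and finite partitions from a countable generating algebra. It is thus upper semianalytic in $y$, and $\Delta_j$ is Lebesgue measurable [13, Ch. 7].

### B. Propagation along a Path

Fix $j$ and a $K^{-j}$-Lipschitz path $\gamma:[0,1]\to\mathcal Z$. For each $k\ge0$, divide $[0,1]$ into $m2^k$ equal intervals, called *pieces of order $k$*. The endpoints of such a piece are mapped to points at most $c_0h_j2^{-k}$ apart.

A multiplier $\mu$ *blocks* the piece $[s,s']$ of order $k$ if $\|\mu-\gamma(s)\|<2h_j2^{-k}$. If it does not, then it is at distance at least $h_j2^{-k}$ from both $\gamma(s)$ and $\gamma(s')$. Let $\theta(\gamma)$ be the first round by which more than $1/\varepsilon$ pieces, of all orders together, have been blocked. Set $\theta(\gamma)=\infty$ if there is no such round.

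*Lemma 10:* Let $z_l=\gamma(l/m)$. For every $A\in\mathcal H_{\theta(\gamma)}$,

$$P_{z_0}(A)\le e^4P_{z_m}(A)+e^3\sum_{l=1}^m\Delta_j(z_l).$$

*Proof:* Partition $A$ into countably many events $A'\in\mathcal H_\theta$, according to the set of pieces blocked strictly before round $\theta=\theta(\gamma)$. That set has at most $1/\varepsilon$ members. Fix $A'$, and consider the $l$th piece of order 0.

If it is unblocked, then $A'$ belongs to both $\mathcal H_{\sigma(z_{l-1},h_j)}$ and $\mathcal H_{\sigma(z_l,h_j)}$. By (11),

$$W^j_{z_{l-1}}(A')\le W^j_{z_l}(A')+\big(W^{j+1}_{z_l}-W^j_{z_l}\big)(A'). \tag{13}$$

If it is blocked, let $b_l\ge1$ count the blocked pieces that it contains, including itself. Repeatedly halving blocked pieces divides it into at most $b_l+1\le2b_l$ unblocked pieces. Applying (9) to each of them, and (10) at the two ends, gives

$$W^j_{z_{l-1}}(A')\le e^{3\varepsilon b_l}\,W^j_{z_l}(A'). \tag{14}$$

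Chain (13) and (14) over $l$, use $\sum_lb_l\le1/\varepsilon$, and apply (10) at $z_0$ and $z_m$. Then sum over $A'$. For each $l$, the last terms in (13) are values of a nonnegative measure on disjoint events, so they sum to at most $\Delta_j(z_l)$. ∎

### C. Trade-off between Privacy and Performance

*Theorem 11:* Let $M\ge2$, $0<\varepsilon\le1$ and $0<\eta\le10^{-3}$. For the system of this section, every $(\eta,1/2)$-accurate mechanism that is $\varepsilon$-private modulo the limit uses

$$T\ge\big(c\ln(1/\eta)/\varepsilon\big)^M$$

rounds. This holds even if both requirements are imposed only for convex $\mathcal C^2$ objectives.

*Proof:* Choose

$$J=\lfloor\log_K(1/\eta)\rfloor,\quad m=\Big\lfloor\frac J{48e^3\varepsilon}\Big\rfloor,\quad \nu=\Big(\frac{c_0m}{10}\Big)^M,\quad n=\Big\lfloor\frac{\nu}{64e^4\varepsilon m}\Big\rfloor .$$

If $m$ is below a given absolute constant, then $\ln(1/\eta)/\varepsilon$ is bounded, and the claim is trivial for small $c$. We may therefore assume $m\ge2/c_0$ and $n\ge1$.

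Draw $z$ uniformly from $\mathcal Z$ and run the mechanism on $f_z$. We show that, for many $j$, at least $n/2$ multipliers fall in the shell

$$\mathcal S_j=\{\mu:2K^{-j-1}<\|\mu-z\|\le2K^{-j}\}.$$

*Step 1: One scale.* Fix $0\le j<J$. Divide $\mathcal Z$ into cubes of diameter $K^{-j}$, and condition on the cube $Q$ that contains $z$. The unit ball has volume at most $(2\pi e/M)^{M/2}$. So a uniform point of $Q$ falls in a given ball of radius $a$ with probability at most

$$(5aK^j)^M. \tag{15}$$

Call a multiplier *relevant* if it is within $K^{-j}$ of $Q$, and *close* if it is within $2K^{-j-1}$ of $z$. Close multipliers are relevant. Let $\tau$ be the round of the $n$th relevant multiplier, or $T$ if there are fewer than $n$.

Let $F_j\in\mathcal H_\tau$ be the event that either at least $n/2$ of $\mu(1),\dots,\mu(\tau)$ are close, or $\tau=T$ and $\mu(T)$ is close. If the multipliers were independent of $z$, then (15) and Markov's inequality would give

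$$\mathbb P[F_j]\le3(10/K)^M\le3\cdot10^{-4}. \tag{16}$$

*Step 2: Random paths.* Identify $Q$ with $[0,1]^M$ by scaling and translation. Let $\Lambda$ replace each coordinate of a vector by its distance to $2\mathbb Z$. Draw $u,v,v'$ independently and uniformly from $[-1,1]^M$, and put

$$\gamma(s)=\Lambda(u+sv),\qquad\gamma'(s)=\Lambda(u+sv'),\qquad z=\Lambda(u),\qquad z'=\gamma'(1).$$

In the original units, both paths are $K^{-j}$-Lipschitz. For each $s$, the points $\gamma(s)$ and $\gamma'(s)$ are uniform on $Q$. Moreover, $z'$ is independent of $(u,v)$.

By (15), the expected number of pieces of $\gamma$ blocked by a fixed multiplier is at most

$$\sum_{k\ge0}m2^k\,\frac{2^{-kM}}\nu\le\frac{2m}\nu .$$

The series converges because $M\ge2$. Only relevant multipliers can block a piece. So if the multipliers were independent of $\gamma$, we would have

$$\mathbb P[\theta(\gamma)\le\tau]\le\frac{2\varepsilon nm}\nu\le\frac1{32e^4}. \tag{17}$$

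*Step 3: Transfer to the true run.* Write $\theta=\theta(\gamma)$ and $\theta'=\theta(\gamma')$. The event $F_j$ is contained in the union of

$$F_j\cap\{\tau\le\theta'\},\qquad\{\theta\le\min(\tau,\theta')\},\qquad\{\theta'\le\min(\tau,\theta)\}.$$

Averaged over $u,v,v'$, the last two events have the same probability under $P_z$, by symmetry. The first two belong to $\mathcal H_{\theta'}$, so Lemma 10 applies to them along $\gamma'$.

Under $P_{z'}$, the multipliers are independent of $(u,v)$. After dropping the conditions that involve $\theta'$, we may therefore use (16) and (17). Averaging also over $Q$ gives

$$\mathbb P[F_j]\le e^4\Big(3\cdot10^{-4}+\frac2{32e^4}\Big)+3e^3m\,\bar\Delta_j\le\frac18+3e^3m\,\bar\Delta_j ,$$

where $\bar\Delta_j$ is the mean of $\Delta_j$ over $\mathcal Z$. By (12) and the choice of $m$,

$$\sum_{j<J}\mathbb P[F_j]\le J/4. \tag{18}$$

*Step 4: Counting.* With probability at least $1/2$, we have $\|\mu(T)-z\|\le2\eta\le2K^{-J}$. Then $\mu(T)$ is close at every scale $j<J$. If in addition $F_j$ fails, then $\tau<T$. In that case there are $n$ relevant multipliers up to round $\tau$, and fewer than $n/2$ of them are close. The others lie in $\mathcal S_j$.

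The shells are disjoint, so (18) gives

$$T\ge\frac n2\Big(\frac J2-\frac J4\Big)\ge\frac\nu{64}\ge\Big(\frac{c_0m}{80}\Big)^M .$$

Since $m\ge c\ln(1/\eta)/\varepsilon$, the theorem follows. ∎

Theorems 7 and 11 prove (1). Letting $\varepsilon\to0$ shows that no finite-round mechanism for this system is both $(10^{-3},1/2)$-accurate and $0$-private modulo the limit.

*Remark 12:* For a fixed $\varepsilon>1$, the proof applies with $e^{3+\varepsilon}$ in place of $e^4$ and $e^\varepsilon-1$ in place of $2\varepsilon$ in (12). The constants in $K$, $m$ and $n$ then depend on $\varepsilon$, and we obtain $T\ge(c_\varepsilon\ln(1/\eta))^M$ for small $\eta$.

*Remark 13:* The agent may be split into $N$ identical agents, with sets $\mathcal X/\sqrt N$, objectives $f(\sqrt Nx_i)/N$ and $g(x)=\sum_ix_i/\sqrt N$. This leaves $G$, $R$ and $\kappa$ unchanged. Replacing one member of $\mathcal D(y,h)$ by another, one agent at a time, keeps the limit at $y$. Hence, if privacy is required only for data that differ in a single agent, the lower bounds hold with $N\varepsilon$ in place of $\varepsilon$. The exponent $M$ persists for every fixed $N$ and $\varepsilon$.

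## VI. Conclusion

We determined how fast the multipliers of a regularized cloud-based optimization with best-responding agents can converge while revealing almost nothing beyond their limit. One constraint allows perfect privacy at a geometric rate. For fixed $M\ge2$ and bounded conditioning, the worst-case number of rounds at constant success probability is of order $(\ln(1/\eta)/\varepsilon)^M$ for $\varepsilon\le1$. We have not determined the optimal dependence on the failure probability, nor on $N$ under single-agent adjacency. The rates under approximate privacy, for linear objectives, and for agents that take one gradient step per round also remain open.
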